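# OLD EXPERIENCE BECOMES FRESH AGAIN: REINFORCEMENT LEARNING UNDER LATENT DIFFUSIVE SHIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The theory of reinforcement learning under diffusive shift prescribes forgetting: data are kept for one *information lifetime* and then discarded. The resulting regret per episode grows polynomially with the size of the problem. We show that this is suboptimal for the basic example of such shift, a hidden scalar random walk acting on the dynamics through an unknown Lipschitz map. For $n$ policies, horizon $H$, diffusion rate $\nu$ and $K$ episodes, the minimax regret is, up to logarithms and the cap $HK$,
$$H\sqrt{nK}+H^{4/3}n^{1/3}\nu^{1/6}K^{5/6}+H^{3/2}\nu^{1/4}K .$$
The permanent cost of drift therefore depends on $n$ at most logarithmically. An efficient algorithm attains this rate by retesting old policies at power-law ages, without estimating the map or the hidden state. When the hidden state stays in a $d$-dimensional cube, we determine the worst-case long-run cost over tabular MDPs of all sizes. It is $\nu^{1/\max\{4,d+2\}+o(1)}$ per episode, with a phase transition at dimension two. For unconfined walks in two or more dimensions, forgetting is optimal up to logarithms.

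**Keywords.** nonstationary reinforcement learning; latent diffusion; recurrence; long-term memory; minimax regret.

## 1 INTRODUCTION

An agent in a changing environment must decide what to do with its past. The standard answer is to discard it through restarts, windows or discounting (Besbes et al., 2014; Mao et al., 2021; Wei and Luo, 2021). Anonymous (2027) makes this answer sharp for kernels whose mean squared displacement over $\ell$ episodes is at most $\nu\ell$. Data should be kept for about $\sqrt{|\mathcal S||\mathcal A|}/(H\sqrt\nu)$ episodes, and the minimax cost of drift is $H^{3/2}(|\mathcal S||\mathcal A|\nu)^{1/4}$ per episode.

That work is motivated by environments that move away and later return. Its leading example is a scalar random walk passed through a Lipschitz map, and its wind-storage experiment has this form. However, its algorithms gain nothing from a return, and its lower bound uses a different process, which repeatedly redraws the best actions at random. This leaves the motivating question open: *when the environment is driven by a hidden diffusion, how long is experience useful, and what does tracking cost?*

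Returns are hard to exploit. The agent observes neither the hidden state nor the map, and the number of environments it has met grows without bound. At the accuracy we target, a visit to one environment is long enough to try only polylogarithmically many policies. This is too few to identify the environment, or even to check that the current policy is good. We show that returns can nevertheless be exploited at the optimal rate.

We make three contributions.

**The value of history under a scalar diffusion.** We determine the minimax regret for all numbers of episodes and policies, up to logarithms (Theorems 4.1 and 4.2). The factor $n^{1/4}$ paid by restarts disappears from the term linear in $K$. Experience stays useful for $n^2/(H\sqrt\nu)$ episodes, which is $n^{3/2}$ times the information lifetime.

**Power-law recall.** The optimal algorithm records a few policies per block of episodes and retests records of random age. A percolation argument shows that a good policy, once discovered, reaches most later visits to the same environment. The algorithm never learns which visits these are.

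**A critical dimension.** For a bounded hidden state of any dimension, the long-run regret of tabular RL has a bound independent of $|\mathcal S|$ and $|\mathcal A|$. Its exponent in $\nu$ is $1/4$ for $d\le2$ and $1/(d+2)$ for $d\ge3$, and both are optimal (Theorems 5.1 and 5.2). For unconfined walks with $d\ge2$, the factor $(|\mathcal S||\mathcal A|)^{1/4}$ is necessary up to logarithms (Theorem 5.3).

## 2 MDPs UNDER LATENT DIFFUSIVE SHIFT

This section defines the environment and the learning objective.

### 2.1 Model

There are $K$ episodes of horizon $H\ge2$, with finite state and action spaces of size at least two. The initial distribution $\rho$ and the rewards $r_h(s,a)\in[0,1]$ are fixed, and rewards are observed along trajectories. Episode $k$ uses the kernel $P_{\theta_k}$ at every stage. The latent state $\theta_k$ lies in $\mathbb R^d$ or in a cube $[0,D]^d$. We call $\theta\mapsto P_\theta$ the *link*. The latent path is drawn before the interaction, independently of the agent. Throughout, $\|\cdot\|$ is the maximum norm.

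**Assumption 2.1 (Latent diffusive shift).** *For some $\nu\in(0,1]$ and all $\theta,\theta',k,\ell$,*
$$\max_{s,a}d_{\rm TV}\big(P_\theta(\cdot|s,a),P_{\theta'}(\cdot|s,a)\big)\le\|\theta-\theta'\|,\qquad \mathbb E\|\theta_{k+\ell}-\theta_k\|^2\le\nu\ell .$$

Other Lipschitz constants are absorbed by rescaling $\theta$. The latent process need not be Markov, stationary or a martingale. The link need not be injective or differentiable.

**Relation to diffusive distribution shift.** Our lower bounds use free or reflected Gaussian walks. These also satisfy the conditional displacement assumption of Anonymous (2027), with the same $\nu$.

### 2.2 Policy Learning Problem

The agent knows $\nu$ and the latent space, but neither the link nor the latent path. It is given a class $\Pi$ of $n\ge2$ Markov policies, and chooses a policy $\pi_k$ before each episode. Writing $V^\pi_\theta$ for the expected return under $P_\theta$, its dynamic regret is
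$$\mathrm{Reg}_K=\sum_{k=1}^K\Big(\max_{\pi\in\Pi}V^\pi_{\theta_k}-V^{\pi_k}_{\theta_k}\Big).$$
In the *tabular* problem, $\Pi$ contains all deterministic Markov policies, so $\ln n=H|\mathcal S|\ln|\mathcal A|$.

We use normalized units $x_k=H\theta_k$ and $v=H^2\nu$. Let $f_x(\pi)=V^\pi_{x/H}/H\in[0,1]$, and define the *gap* $g_x(\pi)=\max_{\pi'\in\Pi}f_x(\pi')-f_x(\pi)$. Gaps and value differences $f_x(\pi)-f_x(\pi')$ are $1$-Lipschitz in $x$ (Appendix C).

## 3 THE RECURRENCE PRINCIPLE

This section derives the scalar rate heuristically. Section 4 states the theorems.

### 3.1 Two Costs of a Moving Environment

Fix an accuracy $\epsilon$ and cut the line into cells of width $\epsilon$. Comparing two policies takes $\epsilon^{-2}$ episodes.

**Tracking.** The walk crosses a cell in about $\epsilon^2/v$ episodes. Making one comparison per crossing requires $\epsilon\gtrsim v^{1/4}$.

**Discovery.** In $M$ episodes the walk meets about $1+\sqrt{vM}/\epsilon$ cells. Finding a good policy for one cell takes $n/\epsilon^2$ episodes. If this work is never repeated, it fits into $M$ episodes when $\epsilon\gtrsim\sqrt{n/M}+n^{1/3}(v/M)^{1/6}$.

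### 3.2 The Value of History

In the original units, $M$ episodes of history should therefore give a cost per episode of
$$\mathcal J_\nu(M)=H\sqrt{n/M}+H^{4/3}n^{1/3}(\nu/M)^{1/6}+H^{3/2}\nu^{1/4}.$$
The first two terms meet at $M=\sqrt n/(H\sqrt\nu)$, which is the information lifetime. Beyond that point the cost keeps falling, like $M^{-1/6}$, until $M\asymp n^2/(H\sqrt\nu)$.

**Why retrieval should be cheap.** Over $t$ crossing times, a typical cell receives about $\sqrt t$ visits. Suppose each visit looks up one uniformly random time among the last $t$. Each lookup lands in the same cell with probability about $1/\sqrt t$, so about one of them succeeds. This holds for every $t$. A few lookups per dyadic scale should therefore connect the visits at all scales.

## 4 LEARNING WITH A SCALAR LATENT STATE

This section gives an algorithm that attains $\mathcal J_\nu$, and a matching lower bound.

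### 4.1 Algorithm Design

Both of our algorithms use the same procedure for comparing policies. Its parameters are an accuracy $\epsilon=2^{-I}$ with $I\ge1$, an integer $q$, a tolerance $\Lambda\ge4$ and a confidence level $\beta$. Put
$$\Delta_i=2^{-i},\qquad \mu_i=\epsilon/\Delta_i,\qquad \iota=\lceil8\ln(2/\beta)\rceil,\qquad W=2q\iota/\epsilon^2 .$$

**Probes.** A probe at resolution $\Delta$ compares a *candidate* with a *leader* for at most $N=\iota/\Delta^2$ episodes. In each episode a fair coin selects one of them. If the normalized return is $Y$, we set $X=2Y$ when the candidate was played and $X=-2Y$ otherwise. The probe is *abandoned*, with estimate $-\infty$, as soon as the running sum of the $X$'s is below $-(\Lambda+2)N\Delta$. Otherwise its estimate is the mean of the $N$ values.

> **Algorithm 1: one block of $W$ episodes**
> 1. Set the leader to a fixed policy in $\Pi$.
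> 2. For each *phase* $i=1,\dots,I$, probe $q/\mu_i$ candidates against the leader at resolution $\Delta_i$, one after another. If the largest estimate is at least $\Delta_i$, its candidate then becomes the leader.
> 3. Play the leader for the rest of the block.

Phase $i$ takes at most $W\mu_i/2$ episodes, so the phases fit into the block. It remains to choose the candidates.

**Power-law recall.** Let $L=\lceil\log_2K\rceil$. POWER-RECALL keeps $L$ independent archives for each phase.

> **Algorithm 2: one archive of POWER-RECALL in phase $i$**
>
> Draw, once, independent exponential bonuses $Z(\pi)$ with mean $10\Delta_i$. In each block:
> 1. For each $\ell=1,\dots,L$, draw $\iota/\mu_i$ independent ages uniformly from $\{1,\dots,2^\ell\}$. For each age, propose the policy recorded that many blocks ago, or a fixed policy if there is no such block.
> 2. Propose $\iota/\mu_i$ independent uniform policies from $\Pi$.
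> 3. After these proposals are probed, record one that maximizes estimate plus bonus.

A record of age $t$ is thus retested at a rate of order $1/t$. The bonuses break near-ties in the same way on every visit to a cell. They prevent a good policy from being lost through a long sequence of slightly worse replacements.

We set $\beta=K^{-3}$, $q=L(L+1)\iota$, $\Lambda=11\ln(25n)$ and $\bar v=4v(L+1)^2$. The accuracy $\epsilon\le1/2$ is the smallest power of two satisfying
$$\bar vW\le\epsilon^2,\qquad nW\big(2+\sqrt{\bar vK}/\epsilon\big)\le K. \tag{1}$$
If there is none, or if $K=1$, the agent plays a fixed policy. Bonuses can be drawn when first needed. Beyond executing policies, the algorithm then uses $\mathrm{polylog}(nK)$ operations per episode.

### 4.2 Regret Guarantees and Minimax Optimality

**Theorem 4.1 (Scalar upper bound).** *Under Assumption 2.1 with $d=1$, POWER-RECALL satisfies*
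$$\mathbb E[\mathrm{Reg}_K]\le C\ln(n)\ln^5(2K)\Big(H\sqrt{nK}+H^{4/3}n^{1/3}\nu^{1/6}K^{5/6}+H^{3/2}\nu^{1/4}K\Big)$$
*for a universal constant $C$.*

**Theorem 4.2 (Scalar lower bound).** *There is a universal $c>0$ with the following property. Let $n,H\ge2$, $1\le M\le K$ and $\nu\in(0,1]$. For every agent that discards its data every $M$ episodes, there is a two-state, $n$-action instance, driven by a scalar Gaussian walk, on which*
$$\mathbb E[\mathrm{Reg}_K]\ge cK\min\{H,\mathcal J_\nu(M)\}.$$
*Here $\Pi$ consists of the $n$ constant-action policies and always contains an optimal Markov policy. The agent may play any Markov policy.*

**Discussion.** The case $M=K$ covers every agent, so POWER-RECALL is minimax optimal up to logarithms. Restarting it every $M$ episodes matches the lower bound for every $M$. Thus $\min\{H,\mathcal J_\nu\}$ describes the whole tradeoff between history and regret.

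In particular, every agent that restarts at the information lifetime pays order $\min\{H,H^{3/2}(n\nu)^{1/4}\}$ per episode. For example, take $H$ constant and $n=1/\nu$. Such agents have constant regret per episode. POWER-RECALL has regret $\widetilde O(\nu^{1/4})$ per episode once $K\ge\nu^{-5/2}$.

**Cost of hiding the latent state.** The first two terms of the lower bound hold even if $\theta_k$ is revealed. Up to logarithms, hiding it costs at most the third term, which is already necessary with two actions and a known link.

**Scope.** The upper bound uses only that returns are bounded and have Lipschitz means. It therefore also applies to multi-armed bandits and to drifting rewards.

## 5 LEARNING WITH A MULTIDIMENSIONAL LATENT STATE

Now let $\theta_k\in[0,D]^d$ for an integer $D\ge1$. Searching a region $r$ cells wide takes $r^d$ comparisons, while a walk leaves it after $r^2$ crossing times. This suggests that dimension two is critical. Define
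$$\bar d=\max\{d,2\},\qquad \mathfrak r=\min\Big\{1,\big(H^{\bar d}D^{\bar d-2}\nu\big)^{1/(\bar d+2)}\Big\}.$$

### 5.1 Algorithm Design

A *library* assigns a policy in $\Pi$ to each point $y\in\epsilon\mathbb Z^d\cap[0,HD]^d$. It is *correct* if the policy at $y$ maximizes $f_y$.

Given a library, NESTED-SEARCH runs Algorithm 1 for an *epoch* of $J=2^G$ blocks. Its other parameters are a depth $L$ and a branching factor $b$, specified in Appendix F. Put $m=(2b+1)^d$.

Phase $i$ has $q/\mu_i$ ordered *searchers*, each of which proposes one candidate per block. A searcher's *bar* is the maximum of zero and the estimates of the earlier searchers in that phase and block. It *scores* if its own estimate exceeds the bar by at least $\Delta_i$.

Each searcher draws a schedule $1=T_0<T_1<\dots<T_L\le J$ uniformly among sequences of powers of two. It calls $\mathrm{Search}(L,0,E)$ on each dyadic interval $E$ of $T_L$ blocks, using the radii $r_\ell=\Delta_ib^\ell$.

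> **Algorithm 3: $\mathrm{Search}(\ell,y,E)$**
>
> If $\ell=0$, clip $y$ to the cube and propose its library policy. The call *succeeds* if the proposal scores.
>
> If $\ell\ge1$, give weight $w_a=1$ to each of the $m$ children $a\in y+r_{\ell-1}\{-b,\dots,b\}^d$. For each successive dyadic subinterval $E'\subset E$ of length $T_{\ell-1}$:
> 1. Draw a child $a$ with probability $p_a=w_a/(2\|w\|_1)+1/(2m)$.
> 2. Call $\mathrm{Search}(\ell-1,a,E')$. If it succeeds, multiply $w_a$ by $1+1/(2mp_a)$.
>
> The call succeeds if at least $m$ of its subcalls succeed.

Since the link is unknown, the agent chooses a library for each epoch by exponential weights.

### 5.2 Regret Guarantees and Minimax Optimality

**Theorem 5.1 (Upper bound for a confined state).** *For every $\eta>0$, under Assumption 2.1 on $[0,D]^d$, NESTED-SEARCH satisfies*
$$\mathbb E[\mathrm{Reg}_K]\le C_{d,\eta}\,(HD/\nu)^\eta\,H\mathfrak r\,K+|\mathcal A|^{C'}\sqrt{K\ln n},$$
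*where $C'$ depends only on $d,\eta,D,H,\nu$. In particular, for the tabular problem, $\limsup_K\mathbb E[\mathrm{Reg}_K]/K$ has a bound independent of $|\mathcal S|$ and $|\mathcal A|$.*

**Theorem 5.2 (Lower bound for a confined state).** *For all $d,D,H,\nu$ there is a two-state instance, driven by a reflected Gaussian walk inside $[0,D]^d$, on which every agent has $\mathbb E[\mathrm{Reg}_K]\ge c_dH\mathfrak rK$ for all $K$. This holds even if the link is known. The instance has $2^d$ actions for $d\le2$ and $O_d((HD/\mathfrak r)^d)$ actions for $d\ge3$.*

**Theorem 5.3 (Lower bound for an unconfined state).** *Let $d\ge2$, and put $\ell_2=\ln(eK)$ and $\ell_d=1$ for $d\ge3$. For all $|\mathcal S|,|\mathcal A|\ge2$ and every agent, even one that observes $\theta_k$, there is a tabular instance driven by a Gaussian walk in $\mathbb R^d$ on which*
$$\mathbb E[\mathrm{Reg}_K]\ge c_dK\min\big\{H,\;H^{3/2}(|\mathcal S||\mathcal A|\nu/\ell_d)^{1/4}\big\}.$$

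**Discussion.** The instances in Theorem 5.3 have at most two successors per state–action pair. For such instances, Corollary 4.3 of Anonymous (2027) has a drift term that matches this bound up to logarithms. For fixed $H$ and $D$, the picture is as follows.

| Latent space | Cost of drift per episode | Precision |
|---|---|---|
| $\mathbb R$ | $\nu^{1/4}$ | up to logarithms of $n$ and $K$ |
| Cube, $d\le2$ | $\nu^{1/4+o(1)}$ | worst case over all MDP sizes |
| Cube, $d\ge3$ | $\nu^{1/(d+2)+o(1)}$ | worst case over all MDP sizes |
| $\mathbb R^d$, $d\ge2$ | $(\lvert\mathcal S\rvert\lvert\mathcal A\rvert\nu)^{1/4}$ | up to logarithms, for random walks and boundedly many successors |

**Lower-bound intuition.** In Theorem 5.2, part of the cube is uninformative because all actions are equally good there. The agent loses the latent state whenever it enters that part. Above dimension two, the cost of finding it again dominates the cost of following it.

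**Limitations.** Theorem 5.1 determines the long-run rate, but its exponent $C'$ is very large and its selection among libraries is not efficient. Theorem 4.1 is efficient and sharp for every $K$, but it is polynomial in $n$, which is exponential for the full tabular class. We do not know whether the tabular long-run rate can be reached after $\mathrm{poly}(|\mathcal S|,|\mathcal A|,H,1/\nu)$ episodes. Both algorithms use $\nu$.

## 6 CONCLUSION

The diffusion rate alone does not determine how long experience is useful. The geometry of the hidden state matters too. Under a scalar diffusion, power-law recall removes the polynomial dependence on the number of policies from the permanent cost of drift. Under a confined diffusion of any dimension, the long-run cost is bounded independently of the MDP's size. Forgetting remains essentially optimal for unconfined walks in two or more dimensions, which keep reaching new environments.

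## A APPENDIX ORGANIZATION

Appendix B discusses earlier work, and Appendix C collects standard tools. Appendix D reduces regret to the task of proposing good candidates. Appendices E and F solve that task for the two algorithms. Appendix G proves the lower bounds. The constants $c,C$ may change from line to line.

## B RELATED WORK

**Nonstationary bandits and RL.** The closest work is Anonymous (2027), from which we take the displacement condition, a chaining lemma and the survival MDP. Its minimax theorem concerns a larger class of kernel processes than latent random walks, so there is no conflict with ours. Variation-budget bounds (Besbes et al., 2014; Mao et al., 2021; Wei and Luo, 2021) multiply the amount of change by a power of the problem size. So does the significant-shift bound of Suk and Kpotufe (2022), which charges $\sqrt{n\ell}$ for a phase of length $\ell$. Slivkins and Upfal (2008) give each arm its own Brownian motion, so their latent dimension equals the number of arms.

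**Long-term memory.** With full information, Bousquet and Warmuth (2002) exploit recurring experts by mixing past posteriors, including with power-law weights. This is the conceptual ancestor of POWER-RECALL. Zheng et al. (2019) obtain gains under bandit feedback when losses are sparse and few arms recur. Gafni et al. (2026) study data reuse for tracking recurring parameters. In Theorem 4.1, the number of recurring environments is unbounded, and it does not appear in the tracking term.

**Latent and observed contexts.** Hong et al. (2020) consider finitely many latent states, given a model or a prior, with bounds polynomial in the number of states. If the latent state is observed, our problem becomes a Lipschitz contextual bandit (Slivkins, 2014). Our $K^{5/6}$ term is the usual rate for that problem on an interval of length $\sqrt{vK}$.

**Techniques.** The bonuses use the isolation idea of Mulmuley et al. (1987), with the exponential perturbations of Kalai and Vempala (2005). Multiscale connection arguments are standard in long-range percolation (Newman and Schulman, 1986). Rewarding each learner in a sequence for its marginal gain follows Streeter and Golovin (2008). The weights in Algorithm 3 and the selection of libraries adapt EXP3 and EXP4 (Auer et al., 2002).

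## C IMPORTED RESULTS AND BASIC TOOLS

The simulation lemma states that if all rows of two kernels are within $\delta$ in total variation, then each policy's two values differ by at most $H(H-1)\delta/2$. See Kearns and Singh (2002), and Appendix D of Anonymous (2027) for this form. Hence $f_x(\pi)$ is $\frac12$-Lipschitz in $x$, and gaps and value differences are $1$-Lipschitz.

We also use the standard bound for exponential weights. With $N$ experts, nonnegative losses $\hat\ell_t$ and learning rate $\gamma$, the regret against any expert is at most
$$\frac{\ln N}{\gamma}+\frac\gamma2\sum_t\sum_ep_{t,e}\hat\ell_{t,e}^{\,2}.$$

The *diameter* of an interval of episodes is the diameter of $\{x_k\}$ over that interval. The next lemma is the argument of Lemma F.1 in Anonymous (2027).

**Lemma C.1 (Interval diameter).** *An interval of $t$ episodes has $\mathbb E[\mathrm{diam}^2]\le4vt\lceil\log_2t\rceil^2$.*

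*Proof.* The interval has at most $t/2^r$ aligned increments of length $2^r$, each with second moment at most $v2^r$. The largest of them therefore has second moment at most $vt$. Every episode is reached from the first by at most one such increment for each $r<\lceil\log_2t\rceil$. Minkowski's inequality gives the claim. ∎

## D FROM CANDIDATES TO REGRET

Let $z_j$ be the value of $x$ in the first episode of block $j$, and let $\omega_j$ be the diameter of that block. Gaps and advantages "in block $j$" are evaluated at $z_j$.

Call a probe *accurate* if all partial sums of $X-\mathbb E[X\mid\text{past, latent path}]$ have absolute value at most $N\Delta$.

**Lemma D.1 (One probe).** *A probe in block $j$ has the following properties.*

1. *Given the past and the latent path, it is accurate with probability at least $1-\beta$.*
2. *If it is accurate and not abandoned, its estimate is within $\Delta+\omega_j$ of the candidate's advantage over the leader.*
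3. *If it is accurate, $\omega_j\le\Delta$, and the candidate has gap at most $\Lambda\Delta$, then it is not abandoned.*
4. *Its expected normalized loss relative to playing the leader is at most $\Lambda N\Delta$.*

*Proof.* We have $X\in[-2,2]$. Its conditional mean is the advantage in the current episode, which is within $\omega_j$ of the advantage at $z_j$. Claim 1 is the maximal Azuma–Hoeffding inequality, and claim 2 follows from the definition of accuracy. In claim 3, every conditional mean is at least $-(\Lambda+1)\Delta$, so no partial sum falls below the threshold.

For claim 4, the conditional expected loss in an episode is $-\frac12\mathbb E[X\mid\text{past, latent path}]$. The stopped sum is at least $-(\Lambda+2)N\Delta-2\ge-2\Lambda N\Delta$. Optional stopping finishes the proof. ∎

Say that phase $i$ *hits* in block $j$ if $\omega_j\le\Delta_i$ and either the incoming leader or some candidate has gap at most $\Lambda\Delta_i$. Otherwise it *misses*. Let $s_{i,j}$ be the leader's gap after phase $i$. Over a run of $J$ blocks, put $\bar s_i=J^{-1}\sum_j\mathbb Es_{i,j}$.

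**Lemma D.2 (Reduction).** *Suppose $\mathbb E\omega_j\le\epsilon$ for all $j$, and $q\beta\le\epsilon^2$. Let $\Gamma\ge1$ and $0\le i\le I$. If each phase $t\le i$ misses in at most $\Gamma\mu_tJ$ blocks in expectation, then*
$$\bar s_i\le5\Lambda\Gamma I\Delta_i .$$
*If the hypothesis holds for $i=I$, the expected regret per episode is at most $C\Lambda\Gamma I^2H\epsilon$.*

*Proof.* A block has at most $q/\epsilon$ probes, so all of them are accurate with probability at least $1-\epsilon$. Consider such a block and drop the index $j$.

**Step 1: Follow the leader through one phase.** A new leader has estimate at least $\Delta_i$, and hence advantage at least $-\omega$. Thus $s_i\le s_{i-1}+\omega$.

If phase $i$ hits, then $s_i\le2\Lambda\Delta_i$. This is immediate when the incoming leader has small gap. Otherwise, Lemma D.1 gives a candidate with estimate at least $s_{i-1}-(\Lambda+2)\Delta_i$. If the leader changes, its new gap is at most $(\Lambda+4)\Delta_i$. If it does not change, then $s_{i-1}<(\Lambda+3)\Delta_i$.

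**Step 2: Combine the phases.** Let $h\le i$ be the last phase that hits, with $h=0$ if none does. Then $s_i\le2\Lambda\Delta_h+I\omega$. Since $\Delta_h=\Delta_i+\sum_{h<t\le i}\Delta_t$,
$$s_i\le2\Lambda\Big(\Delta_i+\sum_{t\le i}\Delta_t\mathbf 1\{\text{phase }t\text{ misses}\}\Big)+I\omega .$$
Take expectations and average over blocks, charging gap $1$ to blocks with an inaccurate probe. This gives
$$\bar s_i\le2\Lambda\Delta_i+2\Lambda\Gamma I\epsilon+I\epsilon+\epsilon\le5\Lambda\Gamma I\Delta_i .$$

**Step 3: Sum the regret.** Phase $i$ lasts at most $W\mu_i/2$ episodes, and gaps vary by at most $\omega$ within a block. By claim 4 of Lemma D.1, the expected normalized regret per episode is at most
$$\epsilon+\bar s_I+\sum_{i=1}^I\frac{\mu_i}2\big(\bar s_{i-1}+\Lambda\Delta_i\big)\le C\Lambda\Gamma I^2\epsilon .\qquad∎$$

## E PROOF OF THEOREM 4.1

Fix a phase and write $\Delta=\Delta_i$ and $\mu=\mu_i$. We first show that each cell has one policy that wins all its comparisons. We then show that this policy reaches most visits to the cell.

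### E.1 Isolating one policy

**Lemma E.1 (Isolation).** *Fix $F:\Pi\to\mathbb R$. With probability at least $1/2$ over the bonuses, the maximizer $u$ of $F+Z$ beats every other policy by more than $6\Delta$, and $F(u)\ge\max F-10\Delta\ln(25n)$.*

*Proof.* For every real $t$, we have $\mathbb P(Z(\pi)>t+6\Delta)\ge e^{-0.6}\,\mathbb P(Z(\pi)>t)$. Condition on the other bonuses and take $t$ to be the threshold at which $\pi$ wins. Summing over $\pi$ shows that the margin exceeds $6\Delta$ with probability at least $e^{-0.6}>0.54$. Also, $\max Z>10\Delta\ln(25n)$ has probability at most $0.04$, and $F(u)\ge\max F-\max Z$. ∎

### E.2 Connecting the visits

Draw an *arrow* from block $j$ to block $j-t$ whenever the archive draws age $t$ in block $j$. For $T\subseteq[J]$, where $J\le K$, let $N_\ell(T)$ be the number of dyadic intervals of length $2^\ell$ that meet $T$. Put $m_\ell=\lceil\sqrt{2^{\ell+1}\mu}\,\rceil$.

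**Lemma E.2 (Percolation).** *Every fixed $T\subseteq[J]$ has a deterministic subset $T^*$ with*
$$|T\setminus T^*|\le2\sum_{\ell\ge0:\,2^\ell<J}(m_\ell-1)N_\ell(T)$$
*such that the following holds with probability at least $1-J\beta$. For all $s<t$ in $T^*$, there is a path of arrows from $t$ to $s$ that stays in $T$.*

*Proof.* **Step 1: Trim the set.** Let $T_0=T$. To obtain $T_{\ell+1}$, delete the first $m_\ell-1$ and last $m_\ell-1$ elements of $T_\ell$ in each dyadic interval of length $2^\ell$. Let $T^*=T_{\lceil\log_2J\rceil}$. The size bound is immediate.

**Step 2: Join neighboring halves.** Consider a dyadic interval of length $2^{\ell+1}$ whose halves both meet $T_{\ell+1}$. Each half contains at least $m_\ell$ elements of $T_\ell$. Let $A^-$ be the last $m_\ell$ of these in the left half, and $A^+$ the first $m_\ell$ in the right half.

The set $A^+$ sends $m_\ell\iota/\mu$ independent arrows at scale $\ell+1$. Each lands in $A^-$ with probability $m_\ell/2^{\ell+1}$. They all fail with probability at most $e^{-\iota}\le\beta$. Fewer than $J$ dyadic intervals have both halves meeting $T$. So, with probability at least $1-J\beta$, every pair $A^+,A^-$ is joined by an arrow.

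**Step 3: Induct on the scale.** On this event, we claim that any $s<t$ in $T_\ell$ that share a dyadic interval of length $2^\ell$ are connected. This is vacuous for $\ell=0$.

Take $s<t$ in $T_{\ell+1}$ sharing an interval of length $2^{\ell+1}$. If they lie in the same half, the induction hypothesis applies. Otherwise, trimming ensures $s\le\min A^-$ and $t\ge\max A^+$. By induction, $t$ reaches every element of $A^+$, and every element of $A^-$ reaches $s$. The arrow from Step 2 completes the path. ∎

### E.3 Assembly

The case $K=1$ is trivial. Since $q\iota=O(L^4)$, condition (1) holds whenever
$$\epsilon\ge CL^2\Big(v^{1/4}+\sqrt{n/K}+n^{1/3}(v/K)^{1/6}\Big). \tag{2}$$
If no $\epsilon\le1/2$ satisfies (1), the theorem follows from $\mathrm{Reg}_K\le HK$. Otherwise the chosen $\epsilon$ is at most twice the right side of (2).

Condition (1) gives $W\le K$, and hence $q\beta\le\epsilon^2$, $\mu\ge K^{-1/2}$ and $I\le L$. Put $J=\lceil K/W\rceil$ and freeze the latent path after episode $K$. This preserves Assumption 2.1, and completing the last block can only increase regret. By Lemma C.1, an interval of $t\le2K$ episodes has $\mathbb E[\mathrm{diam}^2]\le\bar vt$. In particular, $\mathbb E\omega_j\le\epsilon$.

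**Step 1: Bound the misses in one cell.** Condition on the latent path and cut $\mathbb R$ into cells of width $\Delta$. For the cell with center $c$, let $T_c$ be the set of blocks $j$ with $z_j$ in the cell and $\omega_j\le\Delta$.

Except with probability $2^{-L}$, some archive satisfies Lemma E.1 for $F=f_c$. Choose the first such archive and let $u$ be its maximizer. This choice is independent of the archive's arrows and uniform proposals. In every block of $T_c$, the gap of $u$ is at most $10\Delta\ln(25n)+\Delta/2\le\Lambda\Delta$. So the phase hits whenever $u$ is proposed.

Suppose all probes are accurate and the archive proposes $u$ in a block of $T_c$. By Lemma D.1, that probe is not abandoned. Every finite estimate of a policy $\pi$ is within $3\Delta$ of $f_c(\pi)-f_c(\text{leader})$. The margin in Lemma E.1 therefore forces the archive to record $u$. By induction along arrows, $u$ is proposed in every later block that has a path to this block inside $T_c$.

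If $T_c^*$ has at least $\lceil n\mu\rceil$ blocks, its first $\lceil n\mu\rceil$ blocks make at least $n\iota$ uniform proposals. These include $u$ except with probability $\beta$. By Lemma E.2, at most $n\mu$ blocks of $T_c^*$ then miss. The same bound is trivial for a smaller $T^*_c$.

There are at most $2K$ probes in total. The exceptional events thus have probability at most $2^{-L}+(J+1+2K)\beta\le3\mu$. Given the path, the expected number of misses in $T_c$ is at most
$$3\mu|T_c|+n\mu\mathbf 1\{T_c\ne\emptyset\}+2\sum_{2^\ell<J}(m_\ell-1)N_\ell(T_c). \tag{3}$$

**Step 2: Sum over cells.** The first terms of (3) sum to at most $3\mu J$. The expected number of visited cells is at most $2+\sqrt{\bar vK}/\Delta$. By (1), the second terms sum to at most $\mu J$ in expectation.

Because the latent state is scalar, an interval of $2^\ell$ blocks meets at most $2+\mathrm{diam}/\Delta$ cells. The expectation of this number is at most $2+\mu2^{\ell/2}$. Hence, for $2^\ell<J$,
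$$\mathbb E\sum_cN_\ell(T_c)\le\frac{2J}{2^\ell}\big(2+\mu2^{\ell/2}\big).$$
Now $m_\ell-1$ is zero when $2^{\ell+1}\mu\le1$, and is always at most $\sqrt{2^{\ell+1}\mu}$. The third terms of (3) therefore have expected sum at most
$$CJ\Big(\sqrt\mu\sum_{2^{\ell+1}>1/\mu}2^{-\ell/2}+L\mu^{3/2}\Big)\le CL\mu J .$$
Finally, a block belongs to no $T_c$ with probability $\mathbb P(\omega_j>\Delta)\le\mu$.

**Step 3: Apply the reduction.** Every phase satisfies the hypothesis of Lemma D.2 with $\Gamma=CL$. The expected regret is at most $C\Lambda L^3HK\epsilon$. The bound on $\epsilon$ from (2) proves Theorem 4.1. ∎

## F PROOF OF THEOREM 5.1

We first analyze one epoch with a correct library. We then remove the need to know that library.

### F.1 Parameters

Put $u=HD/\epsilon$, $L=\lceil4/\eta\rceil$, $b=\lceil u^{1/L}\rceil$ and $B=\lceil8m\ln(2em)\rceil$. Let $G$ be the least positive integer with $\epsilon2^G\ge(2BG)^L$. Set
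$$Q=2BG,\qquad\kappa=\tfrac12\Big(\frac m{GQ}\Big)^L,\qquad q=\lceil244I/\kappa\rceil,\qquad\beta=\epsilon^2/q,\qquad\Lambda=6 .$$
With $\bar v=4v\lceil\log_2(JW)\rceil^2$, we require
$$12\,\bar vW\sum_{\ell=1}^LQ^\ell b^{2-2\ell}\le\epsilon^2. \tag{4}$$

For fixed $d$ and $\eta$, the quantities $G$, $Q/b^d$, $1/\kappa$, $W\epsilon^2$ and $\bar v/v$ are polylogarithmic in $u$. The left side of (4) is therefore at most $C_{d,\eta}vu^{\bar d-2+\eta}/\epsilon^2$. Choose the smallest power of two satisfying
$$\epsilon^{\bar d+2}\ge C_{d,\eta}(HD/\nu)^\eta H^{\bar d}D^{\bar d-2}\nu .$$
If $\epsilon>1/2$, the theorem is trivial. Otherwise $\epsilon\ge\nu$, so $u\le HD/\nu$ and (4) holds. Moreover,
$$I^2\epsilon\le C_{d,\eta}(HD/\nu)^\eta\,\mathfrak r. \tag{5}$$

Fix a phase $i$ and write $\Delta=\Delta_i$ and $\mu=\mu_i$. Call block $j$ *regular* if, for each $1\le\ell\le L$, the blocks of the epoch within distance $Q^\ell/\mu$ of $j$ have diameter at most $r_{\ell-1}/2$. In particular, a regular block has $\omega_j\le\Delta/2$.

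By Lemma C.1, Markov's inequality and (4), a block is irregular with probability at most
$$\sum_{\ell=1}^L\frac{12\,\bar vWQ^\ell}{\mu\Delta^2b^{2\ell-2}}\le\mu .$$
Condition (4) also gives $\mathbb E\omega_j\le\epsilon$.

### F.2 One searcher

Call a block *active* for a searcher if it is regular and the searcher's bar is at most $s_{i-1,j}-4\Delta$. Let $\mathcal T$ be the set of active blocks.

Generate each probe's coins and trajectories from its own independent random seed. Earlier phases and earlier searchers never use a later searcher's observations, and they act before it in every block. We may therefore condition on the latent path and on all their randomness for the entire epoch. This fixes $\mathcal T$ and leaves the present searcher's randomness unaffected.

**Lemma F.1 (Scores of one searcher).** *Under this conditioning, if $|\mathcal T|\ge\mu J$, the searcher scores at least $\kappa|\mathcal T|$ times in expectation.*

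*Proof.* **Step 1: Find a suitable schedule.** Let $\mathcal R_0$ consist of the singletons in $\mathcal T$. We construct lengths $T_\ell$ and families $\mathcal R_\ell$ of dyadic intervals of length $T_\ell$ such that:

- each member of $\mathcal R_\ell$ contains at least $B$ members of $\mathcal R_{\ell-1}$;
- $|\mathcal R_\ell|\ge|\mathcal T|/Q^\ell$.

Suppose $\mathcal R_{\ell-1}$ is given, where $\ell\le L$. It has at least $B$ members, because $\mu J\ge Q^L$. For each member, take the largest dyadic interval around it that contains fewer than $B$ members, and charge the member to that interval's parent. Each charged parent contains at least $B$ members and is charged fewer than $2B$ times. So there are at least $|\mathcal R_{\ell-1}|/(2B)$ charged parents. They have at most $G$ possible lengths, all larger than $T_{\ell-1}$. Let $\mathcal R_\ell$ be the charged parents of the most frequent length.

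The members of $\mathcal R_\ell$ are disjoint, so $T_\ell\le J/|\mathcal R_\ell|\le Q^\ell/\mu$. Each member contains a regular block. For $\ell\ge1$, it therefore has diameter at most $r_{\ell-1}/2$.

The searcher draws this schedule with probability at least $G^{-L}$. Assume that it does.

**Step 2: Induct on the depth.** We claim the following. If $E\in\mathcal R_\ell$ and $\|z_j-y\|\le r_\ell$ for all $j\in E$, then $\mathrm{Search}(\ell,y,E)$ succeeds with probability at least $1/2$, given any past.

For $\ell=0$, the proposed policy has gap at most $\Delta$, since clipping does not increase the distance to $z_j$. An accurate probe returns at least $s_{i-1,j}-3\Delta$. This scores, because the block is active. The probe is accurate with probability at least $1-\beta\ge1/2$.

For $\ell\ge1$, fix a block $j\in E$. Some child $a$ is within $r_{\ell-1}/2$ of $z_j$, and hence within $r_{\ell-1}$ of the latent state throughout $E$. On each of the at least $B$ subintervals in $\mathcal R_{\ell-1}$, this child is selected and succeeds with conditional probability at least $p_a/2$.

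Put $\zeta=1/(2mp_a)\le1$. On such a subinterval, the conditional mean of $1/w_a$ shrinks by a factor of at most
$$1-\frac{p_a}2\cdot\frac\zeta{1+\zeta}\le1-\frac1{8m}.$$
Weights never decrease, so at the end $\mathbb E[1/w_a]\le e^{-B/(8m)}\le1/(2em)$.

Each successful subcall multiplies $\|w\|_1$ by at most $1+1/m$. If fewer than $m$ subcalls succeed, then $w_a\le\|w\|_1\le em$. By Markov's inequality, this has probability at most $1/2$. The claim follows.

**Step 3: Count the scores.** Since $r_L\ge HD$, the claim applies to the root call on every member of $\mathcal R_L$. A successful root call contains at least $m^L$ scores. The expected number of scores is at least $G^{-L}\cdot\frac12m^L|\mathcal T|/Q^L=\kappa|\mathcal T|$. ∎

### F.3 Assembly

**Step 1: Bound the misses.** We show by induction on $i$ that phase $i$ misses in at most $4\mu_iJ$ blocks in expectation. By the induction hypothesis and Lemma D.2, $\bar s_{i-1}\le240I\Delta$.

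Every score raises the bar by at least $\Delta$. The final bar is always at most $2$. When all probes in the block are accurate, it is at most $s_{i-1,j}+\Delta+\omega_j$. The expected total number of scores in the phase is therefore at most
$$J(\bar s_{i-1}+\Delta+3\epsilon)/\Delta\le244IJ .$$

Let $\mathcal T_*$ be the set of regular blocks whose final bar is at most $s_{i-1,j}-4\Delta$. It is contained in every searcher's active set. Summing Lemma F.1 over the $q/\mu$ searchers gives
$$(q/\mu)\,\kappa\,\big(\mathbb E|\mathcal T_*|-\mu J\big)\le244IJ ,$$
so $\mathbb E|\mathcal T_*|\le2\mu J$.

Consider a regular block outside $\mathcal T_*$ in which all probes are accurate. Its final bar exceeds $s_{i-1,j}-4\Delta$. If the bar is zero, the incoming leader has gap below $4\Delta$. Otherwise some candidate has gap below $6\Delta$. In both cases the phase hits.

The expected number of misses is thus at most $(2\mu+\mu+\epsilon)J\le4\mu J$, which completes the induction. By Lemma D.2 and (5), a correct library has expected regret at most $C_{d,\eta}(HD/\nu)^\eta H\mathfrak r$ per episode in every epoch.

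**Step 2: Learn the library.** Let $M=JW$ be the epoch length. The set $\mathcal E$ of libraries has $\ln|\mathcal E|=(u+1)^d\ln n$. Condition on the latent path, and let $\tau$ be the state–action record of one epoch.

Under library $e$, the probability of $\tau$ factors as $\alpha_e(\tau)\psi(\tau)$. Here $\alpha_e\le1$ is the product of the conditional action probabilities, with internal randomness averaged out. The agent can compute it from the observed record. The factor $\psi$ is the product of the initial-state and transition probabilities. It does not depend on $e$, and $\sum_\tau\psi(\tau)=|\mathcal A|^{HM}$.

Let $\ell(\tau)$ be one minus the epoch's mean normalized return. Draw each epoch's library from an exponential-weights distribution $p$, updated with the losses
$$\hat\ell_e=\frac{\ell(\tau)\,\alpha_e(\tau)}{\sum_{e'}p_{e'}\alpha_{e'}(\tau)} .$$
These estimates are unbiased, and $\mathbb E\sum_ep_e\hat\ell_e^{\,2}\le|\mathcal A|^{HM}$. Tune $\gamma$ in the bound of Appendix C. The additional regret relative to a correct library is at most
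$$HM\sqrt{2(K/M)|\mathcal A|^{HM}\ln|\mathcal E|}+HM ,$$
where the last term covers an incomplete epoch. This is at most $|\mathcal A|^{C'}\sqrt{K\ln n}$, which proves Theorem 5.1. ∎

## G PROOFS OF THEOREMS 4.2, 5.2 AND 5.3

All three bounds use a spatial version of the survival MDP of Anonymous (2027). Every Gaussian walk below has independent coordinates with variance $\nu/d$ per episode.

**Step 1: Construct the MDP.** There are $S'=|\mathcal S|-1$ live states with reward $1$, and one absorbing state with reward $0$. The initial state is uniform over the live states.

Fix $w\le1/(4H)$ and cut the latent space into cubes of side $w$, called cells. A *marked* cell $c$ has a label $U(c,s)\in\mathcal A$ for each live state $s$. Let $\phi(\theta)$ be the distance from $\theta$ to the boundary of its cell if that cell is marked, and zero otherwise. For $\theta\in c$, action $a$ in state $s$ leads to absorption with probability
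$$\frac1{4H}-\phi(\theta)\mathbf 1\{a=U(c,s)\},$$
and otherwise leaves the state unchanged. This link is $1$-Lipschitz, because $\phi$ is $1$-Lipschitz and vanishes on cell boundaries.

Every policy survives the episode with probability at least $3/4$. At stage $h$, an action other than the label loses at least $\frac34(H-h)\phi(\theta_k)$ in optimal value. Let $\mathrm{err}_k\in[0,1]$ be the average of $1-\pi_{k,h}(U(c,s)\mid s)$, where $c$ is the cell of $\theta_k$. The average is uniform over $s$, with weights proportional to $H-h$ over stages. Summing the one-step losses gives
$$\text{regret in episode }k\ \ge\ \tfrac9{32}H(H-1)\,\phi(\theta_k)\,\mathrm{err}_k\ \ge\ \tfrac18H^2\phi(\theta_k)\,\mathrm{err}_k. \tag{6}$$

Put $p=1/(4H)$. Since $\phi\le w/2\le p/2$, one play of a label carries divergence
$$\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p-\phi)\big)\le\frac{\phi^2}{(p-\phi)(1-p+\phi)}\le3Hw^2. \tag{7}$$

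**Step 2: Bound the cost of discovery.**

**Lemma G.1 (Unknown link).** *Mark every cell of $\mathbb R^d$, with independent uniform labels. Start a Gaussian walk uniformly in one cell. Put*
$$\bar N=\sum_{t=1}^{M-1}\min\big\{1,\,w\sqrt{d/(\nu t)}\big\}^d .$$
*If $H^2w^2\bar N\le S'|\mathcal A|/24$, then every agent that discards its data every $M$ episodes has expected regret at least $c_dH^2w$ in each episode. This holds even if it sees the latent path.*

*Proof.* Fix $k$. Let $N$ count the lags $1\le t<\min\{M,k\}$ with $\|\theta_{k-t}-\theta_k\|\le w$. Bounding the Gaussian density by its maximum gives $\mathbb EN\le\bar N$.

The position of $\theta_k$ within its cell is uniform and independent of the increments. So the event $\{\phi(\theta_k)\ge w/4\}$ has probability $2^{-d}$ and is independent of $N$.

Fix $s$ and condition on the latent path. Let $c$ be the cell of $\theta_k$, and condition also on all labels except $U(c,s)$. Let $\mathbb P_a$ be the law of the retained data when this label is $a$. Let $\mathbb P_0$ be their law when no action has an advantage at $(c,s)$.

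The retained data contain at most $HN/S'$ transitions at $(c,s)$ in expectation. The chain rule and (7) give
$$\frac1{|\mathcal A|}\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac{3H^2w^2N}{S'|\mathcal A|}.$$
The right side has mean at most $1/8$, also conditionally on $\phi(\theta_k)\ge w/4$. By the inequalities of Pinsker and Jensen, the conditional mean of $\pi_{k,h}(U(c,s)\mid s)$ is at most $1/|\mathcal A|+1/4\le3/4$. Now apply (6). ∎

**Step 3: Bound the cost of tracking.**

**Lemma G.2 (Known link).** *Let $S'=1$, let $m\ge2$ be an integer with $m^d\le|\mathcal A|$, and put $R=2mw$. Mark only the $m^d$ cells of $[0,R/2]^d$, with distinct known labels. Let $\theta_k$ be stationary reflected Brownian motion in $[0,R]^d$, observed at integer times. There is $c'_d>0$ such that, if $H^2w^4m^{2-d}\le c'_d\nu$, every agent has expected regret at least $c_dH^2w$ in each episode.*

*Proof.* Extend the stationary process to all integer times. Fix $k$ and put $t_0=\lceil dR^2/\nu\rceil$. The event $\theta_{k-t_0}\in[3R/4,R]^d$ has probability $4^{-d}$. On this event, condition on the entire history through time $k-t_0$, including the latent states.

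We use two facts about the reflected heat kernel.

- At every later time, the density on $[0,R/2]^d$ is at most $(C/R)^d$. In each coordinate, the Gaussian images of the starting point form two progressions of spacing $2R$. All of them are at distance at least $R/4$ from the target.
- At time $k$, the density is everywhere at least $(2R)^{-d}$. The accumulated variance is at least $R^2$. So the cosine expansion bounds each coordinate's density below by $R^{-1}(1-2\sum_{j\ge1}e^{-\pi^2j^2/2})\ge1/(2R)$.

Let $\mathbb P$ be the conditional joint law of the latent path, the trajectories before episode $k$, and $\pi_k$. Define $\mathbb P_0$ in the same way, except that episodes $k-t_0+1,\dots,k-1$ are generated with $\phi\equiv0$. Under $\mathbb P_0$, the actions in these episodes and the policy $\pi_k$ are independent of the latent path after time $k-t_0$.

By the first fact, under $\mathbb P_0$ each of these actions equals the current label with probability at most $(Cw/R)^d$. The chain rule and (7) give
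$$\mathrm{KL}(\mathbb P_0\|\mathbb P)\le3H^2w^2(t_0-1)(Cw/R)^d\le C_dH^2w^4m^{2-d}/\nu .$$

The labels are distinct, so the errors of any fixed policy sum to at least $m^d-1$ over the marked cells. In each marked cell, the set $\{\phi\ge w/4\}$ has volume $(w/2)^d$. By the second fact,
$$\mathbb E_0\big[\mathbf 1\{\phi(\theta_k)\ge w/4\}\,\mathrm{err}_k\big]\ge(m^d-1)(w/2)^d(2R)^{-d}\ge8^{-d}/2 .$$
For small $c_d'$, Pinsker's inequality keeps this expectation at least $8^{-d}/4$ under $\mathbb P$. Now apply (6). ∎

**Step 4: Choose the cell width.** In each case $c$ is a sufficiently small constant, which may depend on $d$. A bound averaged over random labels also holds for some fixed labeling.

*Theorem 4.2.* Take $d=1$, $S'=1$ and $|\mathcal A|=n$. Then $\bar N\le\min\{M,2w\sqrt{M/\nu}\}$. Lemma G.1 applies with either
$$w=\frac cH\min\Big\{1,\sqrt{n/M}\Big\}\qquad\text{or}\qquad w=\frac cH\min\Big\{1,n^{1/3}(v/M)^{1/6}\Big\}.$$
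Lemma G.2 applies with $m=2$ and $w=(c/H)\min\{1,v^{1/4}\}$. A reflected walk is a $1$-Lipschitz folding of a free Gaussian walk, and the folding can be absorbed into the link. The largest of the three resulting bounds is at least a constant times $K\min\{H,\mathcal J_\nu(M)\}$.

*Theorem 5.2.* Apply Lemma G.2 with $w=c\mathfrak r/H$. For $d\le2$, take $m=2$. Then $R\le D$ and $H^2w^4m^{2-d}\le2c^4\nu$. For $d\ge3$, take $m=\lfloor D/(2w)\rfloor\ge D/(4w)$. Then $R\le D$ and
$$H^2w^4m^{2-d}\le4^{d-2}H^2w^{d+2}D^{2-d}\le4^{d-2}c^{d+2}\nu .$$
In both cases the expected regret per episode is at least $c_dH\mathfrak r$.

*Theorem 5.3.* Take $M=K$. Comparison with an integral gives $\bar N\le3d\,\ell_dw^2/\nu$ for $d\ge2$. Lemma G.1 applies with
$$w=\frac cH\min\big\{1,(|\mathcal S||\mathcal A|v/\ell_d)^{1/4}\big\},$$
which gives the stated bound. ∎
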